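\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode,float}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}

\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Ball}{\mathbb{B}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\Z}{\mathcal{Z}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\osc}{osc}

\title{Minimax Regret of Concave Bandits with Heavy Tails}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the nonlinear bandit whose mean reward is an arbitrary bounded concave function on a convex body in $\R^d$, under martingale noise with a bounded moment of order $1+\epsilon$. For every $\epsilon\le1/3$ we show that the minimax regret is $d^{1+o(1)}T^{1/(1+\epsilon)}$, up to logarithmic factors, once $T$ exceeds a polynomial in $d$. This fixes the exponents of both the horizon and the dimension. The algorithm releases each large observation into a gradient method slowly, at a speed set by its size, so that the Gaussian width of a sublevel set controls the harm it does. A second procedure keeps this width close to $d$ by finding, rank by rank, the directions in which exploration can be widened. For $\epsilon>1/3$ the same algorithm has dimension exponent $(1+5\epsilon)/(2+2\epsilon)$, and a gap to the lower bound remains.
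\end{abstract}

\section{Introduction}

A bandit learner must find good actions while paying for every action it tries. Two features of real rewards make this hard: their mean is nonlinear in the action, and their noise has heavy tails. Zheng, Wu, Zhou and Liu \cite{zheng} treat the two together, assuming a conditional moment of order $1+\epsilon$. For generalized linear rewards they obtain regret $\widetilde{\mathcal O}(dT^{1/(1+\epsilon)})$. For general nonlinear rewards their bound is sublinear only when $\epsilon>(d+1)/(d+5)$. They ask for lower bounds and order-optimal algorithms for nonlinear bandits under various assumptions.

Some shape assumption is needed in high dimension, since for Lipschitz rewards the optimal exponent of $T$ tends to one as $d$ grows \cite{lu}. The standard nonparametric assumption that avoids this is concavity of the reward, or equivalently convexity of the loss. The main question then becomes the power of $d$ in the regret. Even for Gaussian noise, the bounds in \cite{fokkema,rajaraman} leave this power between $4/3$ and $3/2$.

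We determine the power for all $\epsilon\le1/3$. It equals one. In this range, the rate obtained in \cite{zheng} for a $d$-parameter model is, up to a factor $d^{o(1)}$ and logarithms, the minimax rate for the class of all concave rewards.

\subsection{Main Contributions}

Put $\alpha=\max\{1,(1+5\epsilon)/(2+2\epsilon)\}$, so that $\alpha=1$ exactly when $\epsilon\le1/3$. Theorem~\ref{thm:upper} gives an algorithm whose expected regret, on every convex body and for every $\gamma\in(0,1]$, is at most
\[
d^{\alpha+\gamma}\,T^{1/(1+\epsilon)}\,\big(C\log(2dT)\big)^{C/\gamma}.
\]
It needs no smoothness, Lipschitz or growth condition. Theorem~\ref{thm:lower} gives the lower bound $c\,dT^{1/(1+\epsilon)}/\log(8T)$.

The difficulty can be described informally. The lower bound shows that a learner with accuracy $\delta$ may have to resolve means to precision $\delta/d$. At that precision the information sits in outliers that arrive once in about $(d/\delta)^{1+1/\epsilon}$ rounds. A gradient method with one truncation level needs $d$ such outliers, which leads to the exponent $1+\epsilon/(1+\epsilon)$. An optimal method must manage with $d^{o(1)}$ of them. We use two ideas.

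The first is to spread each outlier over many gradient steps (Section~\ref{sec:solve}). Its noise then acts as a small linear tilt, whose effect is governed by the Gaussian width of a sublevel set. The second keeps that width at $d^{1+o(1)}$ as the sublevel sets shrink (Section~\ref{sec:refine}). We cannot afford to estimate a Hessian in operator norm. Instead we apply random forces and watch where the optimizer moves. If $k$ directions are responsible for excess width, about $k$ probes of length $d/\sqrt k$ reveal them, and one sample budget suffices for every $k$.

\subsection{Related Work}

Truncation for heavy-tailed bandits goes back to \cite{bubeck}. For linear rewards, \cite{tajdini} proves an upper bound with dimension exponent $(1+3\epsilon)/(2+2\epsilon)$, which is below one for $\epsilon<1$. Concave rewards are therefore polynomially harder than linear ones.

Convex bandits with light tails are studied in \cite{flaxman,agarwal,lattimore,fokkema}. The last two papers reach $\widetilde{\mathcal O}(d^{3/2}\sqrt T)$, a rate extended to adversarial losses in \cite{bakhtiari}. The lower bound $\Omega(d^{4/3}\sqrt T)$ is from \cite{rajaraman}. Heavy tails with two-point feedback are treated in \cite{kornilov}. The recent preprint \cite{cubic} studies the query complexity of one-point feedback, and its Theorem~4 concerns heavy tails. We have not been able to compare that statement with ours. The precision $\delta/d$ is the known threshold for approximately convex minimization \cite{belloni,risteski}. Our lower bound carries the hidden-direction idea of \cite{risteski} over to heavy tails, and the new content of this paper is mainly the upper bound.

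We also borrow the one-point gradient estimate \cite{flaxman}, the convex extension of \cite{fokkema}, and the use of Gaussian width to control linear perturbations \cite{chatterjee}. Delayed updates are related to error feedback \cite{stich}, and our analysis of them uses the dyadic argument behind Young's integral. From convex geometry we use Pisier's $K$-convexity estimate \cite{pisier} and the $MM^*$ estimate for non-symmetric bodies \cite{milman,bk,bizeul}.

\section{Preliminaries}

We write $\|\cdot\|$ for the Euclidean and operator norms, and $\|\cdot\|_F$ and $\|\cdot\|_1$ for the Frobenius and nuclear norms. The unit ball is $\Ball$, and $P_V$ is the orthogonal projection onto $V$. The letters $Z,Z',Z_i$ denote independent standard Gaussian vectors in $\R^d$. The Gaussian width of a set is $w(K)=\E\sup_{x\in K}\ip Zx$.

\subsection{Concave Bandit with Heavy-tailed Noise}

In round $t\le T$ the learner plays $X_t\in\mathcal X$ and receives $r_t=b(X_t)+\omega_t$. Its regret is
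\[
\mathcal R(T)=\sum_{t=1}^T\Big(\sup_{\mathcal X}b-b(X_t)\Big).
\]
The horizon $T$ and the order $\epsilon\in(0,1]$ are known. We put $p=1+\epsilon$ and $q=p/\epsilon$, so that $\alpha=\max\{1,\frac12+\frac2q\}$.

\begin{assumption}\label{as:shape}
The set $\mathcal X\subset\R^d$ is a known convex body, and $b:\mathcal X\to[0,1]$ is concave.
\end{assumption}

\begin{assumption}\label{as:noise}
Given the past, the learner's randomness so far and $X_t$, the noise $\omega_t$ has mean zero and $p$-th absolute moment at most one.
\end{assumption}

Constants $c,C$ depend only on $\epsilon$. Set
\begin{gather*}
L=\lceil C_0\log(2dT)\rceil,\qquad J=\Big\lceil\sqrt{\log(2d)/\log L}\,\Big\rceil,\qquad B=\big\lceil(2d)^{1/J}L^{3J+C_1}\big\rceil,\\
M=B^{45},\qquad W=B^{48}d.
\end{gather*}
Here $C_1\ge4$ is a large absolute constant, and $C_0$ is chosen large after all other constants. Then
\begin{equation}\label{eq:B}
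\log B\le C\sqrt{\log(2d)\log L}+C\log L .
\end{equation}
We have not tried to optimize the powers of $B$.

A quantity is \emph{polynomial} if it is at most $(2dTL)^C$. An event holds \emph{with high probability} (w.h.p.) if it fails with probability at most a polynomial times $e^{-cL}$. This is preserved by polynomially many intersections, and the choice of $C_0$ makes the failure probability at most $1/T$. A procedure that is still running at time $T$ is stopped. In the analysis we let it continue with noiseless rewards, and count only the regret of the first $T$ rounds.

\subsection{Extension and Frames}

The first lemma removes the constraint. It is proved in Appendix~\ref{app:ext}.

\begin{lemma}[extension]\label{lem:ext}
After an affine change of coordinates there are a convex $F:\R^d\to\R$, a bounded function $u$ such that $F-u$ is known, and a known polynomial $G\ge1$ with the following properties. Write $\Delta=F-\min F$.
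\begin{itemize}
\item[(a)] $\Delta$ is $2G$-Lipschitz, and $G(\|x\|-d)-1\le\Delta(x)\le1+2G\|x\|$.
\item[(b)] Any $x\in\R^d$ can be \emph{queried} with one play. The query returns $Y$ with conditional mean $u(x)$ and conditional $p$-th absolute moment at most $100$. The regret of the play is at most $\min\{1,\Delta(x)+1/T\}$.
\end{itemize}
\end{lemma}

\begin{definition}
A \emph{frame} is a nondegenerate Gaussian law $\mathcal N(m,\Sigma)$. It is \emph{good at level $h$} if
\[
\E\Delta(m+\Sigma^{1/2}Z)\le h\qquad\text{and}\qquad w\big(\Sigma^{-1/2}\{\Delta\le h\}\big)\le W.
\]
\end{definition}

By (a), the frame $\mathcal N(0,dI)$ is good at level $h_0=3Gd$, because $\{\Delta\le h_0\}\subset5d\,\Ball$.

In Sections~\ref{sec:solve} and \ref{sec:refine} and their proofs, we fix a frame that is good at a level $h\in[1/T,h_0]$. We use coordinates in which it is $\mathcal N(0,I)$. Goodness and (a) force $\|\Sigma\|$ to be polynomial, so $\Delta$ still has a polynomial Lipschitz constant. Define
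\[
\K=\{\Delta\le h\},\qquad \D=\K-\K,\qquad \varphi(x)=\E\Delta\Big(\frac{7x+Z}8\Big).
\]
Let $\|\cdot\|_\D$ be the norm with unit ball $\D$, and let $\|\cdot\|_*$ be its dual. Jensen's inequality gives $0\in\K$. Since $\E\ip Zx_+=\|x\|/\sqrt{2\pi}$, we have $\K\subset3W\Ball$. Moreover
\begin{equation}\label{eq:phi}
\Delta(7x/8)\le\varphi(x)\le\tfrac78\Delta(x)+\tfrac18h,\qquad \|x\|_\D\le3+2\varphi(x)/h .
\end{equation}
The first two inequalities are convexity. For the last, let $x_*$ minimize $\Delta$. Convexity gives $\|y-x_*\|_\D\le1+\Delta(y)/h$ for all $y$. Take $y=7x/8$ and use $\|x_*\|_\D\le1$.

\section{Delayed Outlier Method}\label{sec:solve}

All our subproblems have one form. The variable $z=(\mu,v_1,\dots,v_N,S)$ consists of a center $\mu\in\R^d$, probes $v_i\in\R^d$ and a $d\times d$ matrix $S$. It ranges over
\[
\Z(N,r,M')=\{z:\ \|\mu\|\le3W,\ \|v_i\|\le r,\ \|S\|\le M'\},
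\]
where $N$ is polynomial, $Nr^2\le B^5W^2$ and $M'\in\{0,M\}$. We minimize $\Phi-\Lambda$, where $\Lambda$ is a known linear functional and
\[
\Phi(z)=\frac12\varphi(\mu)+\frac1{2N}\sum_{i=1}^N\E\varphi(\mu+v_i+SZ').
\]
By \eqref{eq:phi} and Jensen's inequality, $\Phi(0)\le h$ and
\begin{equation}\label{eq:gauge}
\max\Big\{\|\mu\|_\D,\ \frac1N\sum_i\|v_i\|_\D\Big\}\le6+4\Phi(z)/h .
\end{equation}
Norms, gradients and projections refer to the Euclidean coordinates $(\mu,v,\sqrt d\,S)$. In these coordinates $\Z$ has diameter at most $R=B^{52}d$.

Let $j_1$ be the least integer with $2^{j_1}\ge\sqrt d$. For $0\le j\le j_1$ put
\[
\beta=\frac h{B^{73}d},\qquad \beta_j=2^{j_1-j}\beta,\qquad y_j=\beta_j^{1-q},\qquad \bar n=\Big(\frac{B^{73}d^\alpha}h\Big)^q .
\]
An observation is split by size into $Y^{(0)}=Y\mathbf 1\{|Y|\le y_0\}$ and $Y^{(j)}=Y\mathbf 1\{y_{j-1}<|Y|\le y_j\}$ for $j\ge1$.

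The method takes $n$ steps, where $n$ is a sufficiently large polynomial and a power of $4$. A step makes a query only with probability $\kappa=\bar n/n$, so $\bar n$ is the expected number of plays. The small steps serve to follow the steep known function $F-u$. The delays are $\tau_j=n(\beta/\beta_j)^2$, and the step size is $\eta=B^2R^2/(nh)$.

\begin{algorithm}[H]
\caption{Delayed outlier method, \textsc{Solve}$(\Z,\Lambda)$}\label{alg:solve}
\begin{algorithmic}[1]
\State set $z_0=0$, and $U_{s,j}=0$ for $s<0$
\State let $\Phi_0$ be the known function defined like $\Phi$, with $F-u$ in place of $\Delta$
\For{$t=0,\dots,n-1$, writing $z_t=(\mu,v,S)$}
\State draw $Z,Z'$ and $\iota$, with $\Prob(\iota=0)=\frac12$ and $\Prob(\iota=i)=\frac1{2N}$ for $1\le i\le N$
\State set $x=\mu$ if $\iota=0$, and $x=\mu+v_\iota+SZ'$ otherwise
\State with probability $\kappa$ query $(7x+Z)/8$ and receive $Y$; otherwise set $Y=0$
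\State set $\Psi_t=\big(Z,\ (\mathbf 1\{\iota=i\}Z)_{1\le i\le N},\ \mathbf 1\{\iota\ne0\}ZZ'^\top/\sqrt d\big)$
\State set $U_{t,j}=7\kappa^{-1}Y^{(j)}\Psi_t$, with first two blocks $U^\mu_{t,j}$ and $U^v_{t,j}$
\State set $\displaystyle G_t=\nabla(\Phi_0-\Lambda)(z_t)+U_{t,0}+\sum_{j=1}^{j_1}\Big(\frac1{\tau_j}\sum_{s=t-\tau_j}^{t-1}U^\mu_{s,j},\ \frac1{N\tau_j}\sum_{s=t-N\tau_j}^{t-1}U^v_{s,j},\ 0\Big)$
\State set $z_{t+1}=\operatorname{proj}_\Z(z_t-\eta G_t)$
\EndFor
\State \Return $\bar z=\frac1n\sum_{t<n}z_t$
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:solve}
Suppose that $\Lambda$ has polynomial norm and that $\Lambda\le\Phi/2+B^{15}h$ on $\Z$. Then w.h.p.
\[
(\Phi-\Lambda)(\bar z)\le\min_\Z(\Phi-\Lambda)+h/B .
\]
The expected regret of the call is at most $3B^{16}h\bar n$.
\end{theorem}

\section{Frame Refinement}\label{sec:refine}

Shrinking a good frame toward a nearly optimal point lowers its level but increases the width. To compensate, Algorithm~\ref{alg:refine} enlarges the covariance in suitable directions.

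It maintains a contraction $A$ such that $A\K$ has width at most $\theta$ once fewer than $k$ unknown directions are removed. Each pass divides $k$ by $B$. The first inner loop finds a subspace $V$ that accounts for most of those directions. The second uses $V$ to find Gaussian perturbations that are cheap to play.

\begin{algorithm}[H]
\caption{Frame refinement, \textsc{Refine}}\label{alg:refine}
\begin{algorithmic}[1]
\State set $A=I$, $k=2d$, $\theta=W/B$
\While{$k>1$}
\State set $V=\{0\}$, $N=\lceil Lk\rceil$, $r=B^2W/\sqrt k$
\For{$B^8$ rounds}
\State set $P=I-P_V$ and draw independent standard Gaussian vectors $\zeta_1,\dots,\zeta_N$
\State call \textsc{Solve} on $\Z(N,r,0)$ with $\Lambda=\frac h{8L\theta N}\sum_i\ip{\zeta_i}{PAv_i}$
\State add the vectors $PAv_1,\dots,PAv_N$ of the output to $V$
\EndFor
\State set $D=I$
\For{$B^{29}$ rounds}
\State call \textsc{Solve} on $\Z(1,0,M)$ with $\Lambda=\frac{4B^5h}{Mk}\tr(P_VDAS)$
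\State store the output $(\mu,S)$ and set $D\leftarrow(D^{-1}+M^{-2}ASS^\top A^\top)^{-1}$
\EndFor
\State set $A\leftarrow D^{1/2}A$, $k\leftarrow k/B$, $\theta\leftarrow L^3\theta$
\EndWhile
\State call \textsc{Solve} on $\Z(1,0,0)$ with $\Lambda=0$, and let $\bar\mu$ be its center
\State \Return the law of $\frac{49}{64}\bar\mu+\frac1{16}Z+\frac1{16M}\sum_i(\mu_i+S_iZ_i)$, summing over all stored pairs
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:refine}
If the input frame is good at level $h\in[1/T,h_0]$, then w.h.p.\ the output is good at level $h/2$. The expected regret of Algorithm~\ref{alg:refine} is at most $B^{47}h(B^{73}d^\alpha/h)^q+1$.
\end{theorem}

\section{Minimax Regret}

The full algorithm starts from $\mathcal N(0,dI)$ and $h=h_0$. While $h>h_*:=B^{73}d^\alpha T^{-1/q}$, it calls \textsc{Refine} and halves $h$. It then queries the mean of the last frame in all remaining rounds.

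\begin{theorem}\label{thm:upper}
Under Assumptions~\ref{as:shape} and \ref{as:noise}, for all $d,T\ge1$ and $\epsilon\in(0,1]$, this algorithm satisfies
\[
\E\mathcal R(T)\le d^\alpha\,T^{1/(1+\epsilon)}\,L^C\exp\Big(C\sqrt{\log(2d)\log L}\Big).
\]
In particular $\E\mathcal R(T)\le d^{\alpha+\gamma}T^{1/(1+\epsilon)}L^{C/\gamma}$ for every $\gamma\in(0,1]$.
\end{theorem}

\begin{theorem}\label{thm:lower}
Let $\mathcal X=\Ball$, $\epsilon\in(0,1]$ and $T\ge d^{3q/2}$. For every algorithm there is an instance satisfying Assumptions~\ref{as:shape} and \ref{as:noise} on which
\[
\E\mathcal R(T)\ge\frac{c\,d\,T^{1/(1+\epsilon)}}{\log(8T)} .
\]
The mean reward is $1$-Lipschitz, and the law of the noise depends only on the current action.
\end{theorem}

\begin{corollary}
Let $\epsilon\le1/3$, $T\ge d^{3q/2}$ and $\gamma\in(0,1]$. The minimax regret $\mathcal R^*$, either on the ball or on the worst convex body, satisfies
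\[
\frac{c\,d}{\log(8T)}\ \le\ \frac{\mathcal R^*}{T^{1/(1+\epsilon)}}\ \le\ d^{1+\gamma}L^{C/\gamma}.
\]
\end{corollary}

\section{Conclusion and Future Work}

For $\epsilon\le1/3$ we have found both exponents of the minimax regret of concave bandits. They are the same for Lipschitz and for merely bounded rewards, and for stationary and martingale noise.

For $\epsilon>1/3$ our bounds do not match. The dimension exponent cannot remain one up to $\epsilon=1$, by \cite{rajaraman}, and we do not know where it starts to grow. We also do not know whether the factor $d^{o(1)}$ can be replaced by logarithms. The result is statistical: the algorithm evaluates Gaussian integrals of a known function exactly and has very large constants, so we make no claim of practical efficiency.

\begin{thebibliography}{99}\small
\bibitem{agarwal} A. Agarwal, D. Foster, D. Hsu, S. Kakade and A. Rakhlin. Stochastic convex optimization with bandit feedback. \emph{SIAM J. Optim.}, 2013.
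\bibitem{bakhtiari} A. Bakhtiari, K. Jamieson, T. Lattimore and L. Ratliff. Adversarial bandit convex optimization with $d^{3/2}\sqrt n$ regret. arXiv:2611.33531.
\bibitem{belloni} A. Belloni, T. Liang, H. Narayanan and A. Rakhlin. Escaping the local minima via simulated annealing: optimization of approximately convex functions. \emph{COLT}, 2015.
\bibitem{bizeul} P. Bizeul. Optimal $MM^*$ bounds for convex bodies. arXiv:2607.29458.
\bibitem{bk} P. Bizeul and B. Klartag. Distances between non-symmetric convex bodies: optimal bounds up to polylog factors. Preprint, 2025.
\bibitem{bubeck} S. Bubeck, N. Cesa-Bianchi and G. Lugosi. Bandits with heavy tail. \emph{IEEE Trans. Inform. Theory}, 2013.
\bibitem{chatterjee} S. Chatterjee. A new perspective on least squares under convex constraint. \emph{Ann. Statist.}, 2014.
\bibitem{flaxman} A. Flaxman, A. Kalai and H. B. McMahan. Online convex optimization in the bandit setting: gradient descent without a gradient. \emph{SODA}, 2005.
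\bibitem{fokkema} H. Fokkema, D. van der Hoeven, T. Lattimore and J. Mayo. Online Newton method for bandit convex optimisation. \emph{COLT}, 2024. arXiv:2406.06506.
\bibitem{kornilov} N. Kornilov et al. Accelerated zeroth-order method for non-smooth stochastic convex optimization problem with infinite variance. \emph{NeurIPS}, 2023.
\bibitem{lattimore} T. Lattimore and A. Gy\"orgy. A second-order method for stochastic bandit convex optimisation. \emph{COLT}, 2023.
\bibitem{lu} S. Lu, G. Wang, Y. Hu and L. Zhang. Optimal algorithms for Lipschitz bandits with heavy-tailed rewards. \emph{ICML}, 2019.
\bibitem{milman} E. Milman. On the mean-width of isotropic convex bodies and their associated $L_p$-centroid bodies. \emph{Int. Math. Res. Not.}, 2015.
\bibitem{pinelis} I. Pinelis. Optimum bounds for the distributions of martingales in Banach spaces. \emph{Ann. Probab.}, 1994.
\bibitem{pisier} G. Pisier. \emph{The Volume of Convex Bodies and Banach Space Geometry}. Cambridge University Press, 1989.
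\bibitem{rajaraman} N. Rajaraman and Y. Han. The price of hidden curvature: improved lower bounds for bandit convex optimization. arXiv:2607.18652.
\bibitem{risteski} A. Risteski and Y. Li. Algorithms and matching lower bounds for approximately-convex optimization. \emph{NeurIPS}, 2016.
\bibitem{stich} S. Stich and S. P. Karimireddy. The error-feedback framework: better rates for SGD with delayed gradients and compressed updates. \emph{JMLR}, 2020.
\bibitem{cubic} Stochastic convex optimization with one-point feedback: breaking the cubic barrier on every convex body. arXiv:2612.49284.
\bibitem{tajdini} A. Tajdini, J. Scarlett and K. Jamieson. Improved regret bounds for linear bandits with heavy-tailed rewards. arXiv:2506.04775.
\bibitem{zheng} T. Zheng, T. Wu, Z.-H. Zhou and K. Liu. Nonlinear bandit. arXiv:2607.07304.
\end{thebibliography}

\appendix

\section{Convex Extension}\label{app:ext}

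\begin{proof}[Proof of Lemma~\ref{lem:ext}]
By John's theorem we may assume $\Ball\subset\mathcal X\subset d\,\Ball$. Put $f=1-b$ and $\mathcal X'=(1-\frac1{2T})\mathcal X$. Let $\pi$ be the gauge of $\mathcal X'$, which is $2$-Lipschitz, and let $\pi_+=\max\{1,\pi\}$. Lemma~4 of \cite{fokkema} states that
\[
g(x)=\pi_+(x)f\big(x/\pi_+(x)\big)+2T(\pi_+(x)-1)
\]
is convex on $\R^d$. Since $0\le g\le(2T+1)\pi_+$, its Lipschitz constant is polynomial.

We now cut off the unknown part of $g$. The function
\[
\chi(x)=\E\pi\big(x+Z/(2\sqrt d)\big)+\sqrt{1+\|x\|^2}/(2d)
\]
is smooth and convex, with polynomially bounded first and second derivatives. It satisfies $\chi\ge\pi$ everywhere and $\chi<3$ on $\mathcal X'$. Fix a smooth $\psi:\R\to[0,1]$ equal to $1$ on $(-\infty,4]$ and to $0$ on $[5,\infty)$. Put
\[
F_0=\psi(\chi)g+G_0(\chi-3)_+ .
\]
This function is locally convex on $\{\chi<4\}$ and on $\{\chi>5\}$. On $\{3<\chi<6\}$ we have $\|x\|\le6d$, so $\nabla^2\chi\succeq cd^{-4}I$. On the same set, the distributional Hessian of $\psi(\chi)g$ is $\psi(\chi)\nabla^2g\succeq0$ plus polynomially bounded terms. Hence $F_0$ is convex for a large enough polynomial $G_0\ge1$.

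Let $G\ge1$ be a known polynomial bound on the Lipschitz constant of $F_0$. Define
\[
F=F_0+G(\|x\|-d)_+,\qquad u=\psi(\chi)\,\pi_+\,f(x/\pi_+).
\]
Then $F-u$ does not involve $f$, and $F=f$ on $\mathcal X'$. Also $F(x)\ge f(x/\pi_+(x))$ everywhere, because $F\ge g$ where $\chi\le4$ and $F\ge1$ elsewhere. Thus $\min F=\min_{\mathcal X'}f$. This number lies in $[0,1]$ and exceeds $\inf_{\mathcal X}f$ by at most $1/T$. Part (a) follows.

For (b), play $x/\pi_+(x)$ and return $Y=\psi(\chi)\pi_+\cdot(1-r_t)$. The moment bound holds because $\psi(\chi)\pi_+\le5$.
\end{proof}

\section{Useful Properties of Gaussian Width}

We use the following known facts.
\begin{itemize}
\item[(G1)] If $K$ is compact and contains $0$, then $s(z)=\sup_{x\in K}\ip zx$ is nonnegative and $\sqrt{2\pi}\,w(K)$-Lipschitz. Gaussian concentration gives $(\E s(Z)^m)^{1/m}\le C\sqrt m\,w(K)$. The Paley--Zygmund inequality then gives $\Prob(s(Z)\ge w(K)/2)\ge c$.
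\item[(G2)] For convex $\psi$, the expectation $\E\psi(\Sigma^{1/2}Z)$ is nondecreasing in $\Sigma$. This is Jensen's inequality.
\item[(G3)] (Sudakov.) A compact set $K$ is covered by at most $\exp(Cw(K)^2/r^2)$ balls of radius $r$ centered in $K$.
\item[(G4)] (Pisier \cite[Chapter~2]{pisier}.) For any norm $|\cdot|$ on $\R^d$ and any square-integrable map $x:\R^d\to\R^d$, the matrix $\Gamma=\E[x(Z)Z^\top]$ satisfies
\[
(\E|\Gamma Z|^2)^{1/2}\le C\log(2d)\,(\E|x(Z)|^2)^{1/2}.
\]
\item[(G5)] (The $MM^*$ estimate; \cite{milman} combined with \cite{bk}, sharpened in \cite{bizeul}.) Every convex body $K$ has an interior point $a$ and a positive definite matrix $A_0$ such that
\[
\E\|A_0Z\|_{K-a}\cdot w(A_0^{-1}K)\le Cd\log^C(2d).
\]
Here $\|\cdot\|_{K-a}$ is the gauge of $K-a$, and $C$ is absolute.
\end{itemize}

For a $d\times d$ matrix $A$ and a real $k>0$, define
\[
\ell(A)=\ell_0(A)=w(A\K),\qquad \ell_k(A)=\min_{\operatorname{rank}X<k}\ell(A-X).
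\]
Since $\K$ has interior, $\ell$ is a norm and the minimum is attained. Note that $\ell_k=\ell$ for $k\le1$.

\begin{lemma}[calculus of widths]\label{lem:calc}
We have $\ell(A)\le W\|A\|$ and $\ell_k(XA)\le\|X\|\ell_k(A)$. For $k>0$ we have $\ell_k(A)\le W\|A\|_F/\sqrt k$. If either $A=\sum_iA_i$ or $A^\top A\preceq\sum_iA_i^\top A_i$, then
\[
\ell_{\sum_ik_i}(A)\le\sum_i\ell_{k_i}(A_i).
\]
\end{lemma}

\begin{proof}
The first two bounds follow from (G2). For the third, remove the singular values larger than $\|A\|_F/\sqrt k$. There are fewer than $k$ of them. For the last, the case of a sum is the triangle inequality. In the other case $A=\sum_iX_iA_i$ for some contractions $X_i$.
\end{proof}

\begin{lemma}[from local width to low rank]\label{lem:local}
Let $\|A\|\le1$. Suppose that $w\big(A(\K\cap(a+r\Ball))\big)\le\vartheta$ for all $a\in\K$. Then, for every $k>0$,
\[
\ell_k(A)\le CL\vartheta+\frac{CW^2}{r\sqrt k}.
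\]
\end{lemma}

\begin{proof}
We first show that, for all $\rho>0$,
\begin{equation}\label{eq:localdiff}
w\big(A(\D\cap\rho\Ball)\big)\le2\vartheta+C\rho W/r .
\end{equation}
For $\rho>r/2$ this follows from $w(A\D)\le2W$. For $\rho\le r/2$, use (G3) to cover $\K$ by $N_0\le\exp(CW^2/r^2)$ balls of radius $r/2$ with centers $a\in\K$. Put $\K_a=\K\cap(a+r\Ball)$. The sets $(\K_a-\K_a)\cap\rho\Ball$ cover $\D\cap\rho\Ball$. The support functions of their images under $A$ are $\rho$-Lipschitz and have Gaussian mean at most $2\vartheta$. Their expected maximum is at most $2\vartheta+\rho\sqrt{2\log N_0}$, which proves \eqref{eq:localdiff}.

Let $\mathcal G$ be the bounded convex set of matrices $\Gamma=\E[x(Z)Z^\top]$, where $x$ ranges over measurable maps into $\K$. For every matrix $X$ we have $\ell(X)=\sup_{\Gamma\in\mathcal G}\tr(X\Gamma)$.

Fix a nonzero $\Gamma\in\mathcal G$. Put $\rho=\|\Gamma\|_F/L$, and let $|\cdot|$ be the norm with unit ball $\D\cap\rho\Ball$. Since $\K\subset\D$, (G4) gives
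\[
\E|\Gamma Z|^2\le\E\|\Gamma Z\|_\D^2+\|\Gamma\|_F^2/\rho^2\le CL^2.
\]
By Cauchy--Schwarz, (G1) and \eqref{eq:localdiff},
\[
\tr(A\Gamma)=\E\ip{A^\top Z}{\Gamma Z}\le CL(\vartheta+\rho W/r)=CL\vartheta+C(W/r)\|\Gamma\|_F .
\]
The minimax theorem, applied to $\tr((A-X)\Gamma)$, now gives an $X$ with $\|X\|_F\le CW/r$ and $\ell(A-X)\le CL\vartheta$. Lemma~\ref{lem:calc} bounds $\ell_k(X)$ and finishes the proof.
\end{proof}

\begin{lemma}[directions that can be widened]\label{lem:soft}
There are $a_*\in\K$ and an orthogonal projection $P_*$ such that
\[
\E\Delta(a_*+MP_*Z)\le2h\qquad\text{and}\qquad \ell(I-P_*)\le W/B^2 .
\]
\end{lemma}

\begin{proof}
Apply (G5) to $\K$, call the point $a_*$, and scale $A_0$ so that $\E\|A_0Z\|_{\K-a_*}=1/L$. Then $\ell(A_0^{-1})\le Bd$ by the choice of $C_1$. Taking $m=L$ in (G1) gives $\E(\|A_0Z\|_{\K-a_*}-1)_+\le e^{-L}$.

The distance from $a_*+y$ to $\K$ is at most $6W(\|y\|_{\K-a_*}-1)_+$, and $\Delta$ has a polynomial Lipschitz constant. Therefore $\E\Delta(a_*+A_0Z)\le2h$.

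Let $P_*$ project onto the eigenspaces of $A_0$ with eigenvalue at least $M$. The first claim follows from (G2). For the second,
\[
\ell(I-P_*)\le\|(I-P_*)A_0\|\,\ell(A_0^{-1})\le MBd=W/B^2.\qedhere
\]
\end{proof}

The algorithm does not know $a_*$ or $P_*$. They appear only as comparators.

\section{Error Estimation Analysis}

The first lemma is deterministic. It allows two kinds of gradient error: one that cancels over time, and one whose effect is small wherever the objective is small. For an integer interval $I$ write $e(I)=\sum_{t\in I}e_t$. The dyadic intervals of level $l$ are the sets $[i2^l,(i+1)2^l)\subset[0,n)$.

\begin{lemma}[perturbed gradient descent]\label{lem:gd}
Let $\Z$ be compact and convex with diameter at most $R$. Let $f$ be convex and differentiable with $\min_\Z f=0$. Let $n$ be a power of two with $1+\log_2n\le L$. Let $0<\sigma\le1/2$, $H>0$, $L\rho R\le\sigma^2H$ and $\eta=R^2/(n\sigma H)$. Suppose that $z_0\in\Z$ and
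\[
z_{t+1}=\operatorname{proj}_\Z(z_t-\eta G_t),\qquad G_t=\nabla f(z_t)+e_t+\xi_t,
\]
where:
\begin{itemize}
\item[(i)] at every level, the dyadic intervals satisfy $\sum_I\|e(I)\|^2\le n^2\rho^2$;
\item[(ii)] $|\ip{\xi_t}z|\le\sigma(H+f(z))$ for all $t$ and all $z\in\Z$;
\item[(iii)] $f(z_0)\le H$, and $\|\nabla f(z_t)+\xi_t\|^2\le n\rho^2$ for all $t$.
\end{itemize}
Then $\bar f:=\frac1n\sum_{t<n}f(z_t)\le C\sigma H$.
\end{lemma}

\begin{proof}
Put $\gamma=\eta n$. Conditions (i) and (iii) give $\sum_t\|G_t\|^2\le4n^2\rho^2$. For $s\le s'$ and $z\in\Z$, the projection inequality, convexity and (ii) give
\begin{equation}\label{eq:step}
\begin{split}
\|z_{s'}-z\|^2\le{}&\|z_s-z\|^2+\eta^2\sum_{t=s}^{s'-1}\|G_t\|^2\\
&+2\eta\sum_{t=s}^{s'-1}\Big(\tfrac32f(z)-\tfrac12f(z_t)+2\sigma H+\ip{e_t}{z-z_t}\Big).
\end{split}
\end{equation}
For a dyadic interval $I=[a,a')$, write $z_I=z_a$ and $\osc(I)=\operatorname{diam}\{z_a,\dots,z_{a'}\}$. Let $O^2$ be the maximum over levels of $\sum_I\osc(I)^2$.

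\emph{Step 1: the errors $e_t$ are controlled by $O$.} Let $\hat I$ denote the parent of $I$. Telescoping along the dyadic tree gives
\[
\Big|\sum_{t\in I}\ip{e_t}{z_t-z_I}\Big|=\Big|\sum_{I'\subsetneq I}\ip{e(I')}{z_{I'}-z_{\hat I'}}\Big|\le\mathcal Y(I):=\sum_{I'\subsetneq I}\|e(I')\|\osc(\hat I').
\]
By Cauchy--Schwarz at each level, $\mathcal Y([0,n))\le CLn\rho O$.

Let $I^-$ be the preceding interval of the same level, taken to be empty if $I$ is the first. Define $\mathcal E(I)$ as the maximum of $|\sum_{t=s}^{s'-1}\ip{e_t}{z_s-z_t}|$ over $[s,s')\subset I^-\cup I$. Each such interval splits into at most $CL$ dyadic intervals, each contained in $I^-$ or in $I$. Hence
\[
\mathcal E(I)\le\mathcal Y(I^-)+\mathcal Y(I)+C\big(\osc(I^-)+\osc(I)\big)\Big(L\sum_{I'\subset I^-\text{ or }I'\subset I}\|e(I')\|^2\Big)^{1/2}.
\]
Sum over the intervals of one level and apply Cauchy--Schwarz and (i). This gives $\sum_I\mathcal E(I)\le CLn\rho O$.

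\emph{Step 2: $O$ is controlled by $\bar f$.} For each $I$, let $s(I)\in I^-$ minimize $f(z_s)$, with $s(I)=0$ for the first interval. At each level, $\sum_I|I|f(z_{s(I)})\le n(\bar f+H)$. Apply \eqref{eq:step} with $s=s(I)$, $z=z_s$ and $s'$ ranging over $I$ and its right endpoint. We obtain
\[
\osc(I)^2\le C\eta|I|\big(f(z_{s(I)})+H\big)+C\eta\,\mathcal E(I)+C\eta^2\sum_{t\in I^-\cup I}\|G_t\|^2 .
\]
Summing gives $O^2\le C\gamma(\bar f+H)+CL\gamma\rho O+C\gamma^2\rho^2$. Therefore
\[
O\le C\sqrt{\gamma(\bar f+H)}+CL\gamma\rho .
\]

\emph{Step 3: conclusion.} Apply \eqref{eq:step} on $[0,n)$ with $z$ a minimizer of $f$. The sum involving $e_t$ is at most $n\rho R+\mathcal Y([0,n))$. Thus
\[
\bar f\le R^2/\gamma+4\sigma H+2\rho R+CL\rho O+4\gamma\rho^2 .
\]
We have $R^2/\gamma=\sigma H$ and $L^2\rho^2\gamma\le\sigma^3H$. So $\bar f\le C\sigma H+C\sqrt{\sigma^3H(\bar f+H)}$, which implies the claim.
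\end{proof}

The next lemma allows the size of an outlier to depend on the exploration direction.

\begin{lemma}[domination of outlier noise]\label{lem:dom}
Let $(a_s,Z_s)_{s\le\tau}$ be adapted, with $Z_s$ standard Gaussian and independent of the past. Suppose that $|a_s|\le y$ and $\Prob(a_s\ne0\mid\text{past},Z_s)\le\pi\le1$. Then, for every nonnegative convex $\psi$,
\[
\E\psi\Big(\sum_s\big(a_sZ_s-\E[a_sZ_s\mid\text{past}]\big)\Big)\le\E\psi\big(2y\sqrt\nu\,Z\big),
\]
where $\nu\sim\operatorname{Bin}(\tau,\pi)$ is independent of $Z$.
\end{lemma}

\begin{proof}
Consider one term $U=a_sZ_s$, conditionally on the past. Let $U'$ be an independent copy and $\varsigma$ an independent sign. Symmetrization gives
\[
\E\psi(U-\E U)\le\E\psi(\varsigma(U-U'))\le\E\psi(2\varsigma U).
\]
The map $a\mapsto\psi(2aZ_s)+\psi(-2aZ_s)$ is nondecreasing in $|a|$. So the right side is at most $\E\psi(2y\chi Z)$, with $\chi\sim\operatorname{Ber}(\pi)$ independent of $Z$.

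The dominating law does not depend on the past, and the bound holds for all translates of $\psi$. We can therefore replace the terms one at a time, from last to first, by independent copies of $2y\chi Z$.
\end{proof}

\section{Proof of Theorem~\ref{thm:solve}}

\begin{proof}
We apply Lemma~\ref{lem:gd} with
\[
f=\Phi-\Lambda-\min_\Z(\Phi-\Lambda),\qquad H=B^{16}h,\qquad \sigma=B^{-18},\qquad \rho=L^3\beta .
\]
The step size agrees with that of the lemma, and $L\rho R=L^4B^{-21}h\le\sigma^2H$. The hypothesis on $\Lambda$ places $\min_\Z(\Phi-\Lambda)$ in $[-B^{15}h,h]$. Hence
\begin{equation}\label{eq:Phif}
f(0)\le H\qquad\text{and}\qquad \Phi\le2f+4B^{15}h\quad\text{on }\Z .
\end{equation}

The value of $\alpha$ enters through one inequality. We have $\bar n\beta^q=\max\{1,d^{2-q/2}\}$ and $1\le\beta_j/\beta\le2\sqrt d$. Considering $q\ge4$ and $2\le q<4$ separately gives
\begin{equation}\label{eq:key}
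\bar n\beta_j^q\ge\tfrac14(\beta_j/\beta)^4\qquad(0\le j\le j_1).
\end{equation}
Conditionally on everything before a play, Lemma~\ref{lem:ext}(b) gives
\begin{equation}\label{eq:trunc}
\E|Y|\mathbf 1\{|Y|>y_j\}\le C\beta_j,\qquad \E(Y^{(0)})^2\le C\beta_0^{2-q},\qquad \Prob(Y^{(j)}\ne0)\le C\beta_j^q\quad(j\ge1).
\end{equation}

Let $\E_t$ denote expectation given the history before step $t$. Gaussian integration by parts gives
\[
\nabla\Phi(z_t)=\nabla\Phi_0(z_t)+7\kappa^{-1}\E_t[Y\Psi_t].
\]
If $a$ is a scalar function of $(\iota,Z,Z')$ with $|a|\le1$, Bessel's inequality shows that
\begin{equation}\label{eq:bessel}
\text{the three blocks of }\E_t[a\Psi_t]\text{ have norms at most }1,\ N^{-1/2},\ d^{-1/2}.
\end{equation}

Let $\xi_t$ be the sum over $j$ in the definition of $G_t$, with each $U_{s,j}$ replaced by $U_{s,j}-\E_sU_{s,j}$. Put $e_t=G_t-\nabla f(z_t)-\xi_t$.

\medskip\noindent\emph{Condition (i).} The error $e_t$ is a sum of three parts.

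$1^\circ$ \emph{Discarded observations.} The first two blocks discard values above $y_{j_1}$, and the matrix block discards values above $y_0$. By \eqref{eq:trunc} and \eqref{eq:bessel}, the resulting bias has norm at most $C\beta+C\beta_0/\sqrt d\le C\beta$. Its sum over $I$ has norm at most $C\beta\sqrt{n|I|}$.

$2^\circ$ \emph{Delayed means.} Suppose that $\|g_s\|\le a$, with $g_s=0$ for $s<0$. The sequence $\frac1\tau\sum_{s=t-\tau}^{t-1}g_s-g_t$ has terms of norm at most $2a$ and prefix sums of norm at most $a\tau$. Its sum over $I$ therefore has norm at most
\[
2a\min\{|I|,\tau\}\le2a\sqrt{\tau|I|}.
\]
Apply this to $\E_sU^\mu_{s,j}$ with $(a,\tau)=(C\beta_j,\tau_j)$, and to $\E_sU^v_{s,j}$ with $(a,\tau)=(C\beta_j/\sqrt N,N\tau_j)$. In both cases $a\sqrt\tau=C\beta\sqrt n$. Summing over $j$ gives the bound $CL\beta\sqrt{n|I|}$.

$3^\circ$ \emph{Undelayed noise.} This part is $e_t^\circ=U_{t,0}-\E_tU_{t,0}$. By \eqref{eq:key}, $\bar n\beta_0^q\ge d^2/4$. Since $\E\|\Psi_t\|^2\le3d$,
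\[
\E_t\|e_t^\circ\|^2\le C\kappa^{-1}d\beta_0^{2-q}\le Cn\beta^2 .
\]
Also $(\E\max_t\|\Psi_t\|^L)^{1/L}\le CL\sqrt d$, so
\[
\Big(\E\max_t\|e_t^\circ\|^L\Big)^{1/L}\le CL\sqrt d\,y_0/\kappa\le CLn\beta .
\]
For a fixed level, the vector $(e^\circ(I))_I$ is the sum of a Hilbert-space martingale whose increments have norms $\|e^\circ_t\|$. We use the Rosenthal--Burkholder inequality \cite[Theorem~4.1]{pinelis}. It bounds the $m$-th moment norm of such a sum by $C\sqrt m$ times that of the square root of the total conditional variance, plus $Cm$ times that of the largest increment. Taking $m=L$ and using Markov's inequality gives $\sum_I\|e^\circ(I)\|^2\le(CL^2n\beta)^2$ w.h.p.

Together these three bounds prove (i) w.h.p.

\medskip\noindent\emph{Condition (ii).} Fix $t$ and $j\ge1$. By \eqref{eq:key},
\[
m_j:=\kappa\tau_j\beta_j^q\ge\tfrac14(\beta_j/\beta)^2\ge\tfrac14 .
\]
Apply Lemma~\ref{lem:dom} to the $j$-th term of $\xi^\mu_t$, with $y=7y_j/(\kappa\tau_j)=7\beta_j/m_j$ and $\pi=C\kappa\beta_j^q$. Here $\pi\le1$ because $n$ is large. The term is dominated by $14\beta_j\sqrt\nu Z/m_j$, where $\nu$ is binomial with mean at most $Cm_j$.

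Take $\psi=\|\cdot\|_*^L$. We have $(\E\nu^{L/2})^{1/L}\le C\sqrt{Lm_j}$, and (G1) gives $(\E\|Z\|_*^L)^{1/L}\le C\sqrt L\,W$. So w.h.p.\ the term has dual norm at most
\[
CLW\beta_j/\sqrt{m_j}\le CLW\beta .
\]
For the probe $v_i$, the window is $N$ times longer and the probability is at most $\pi/N$. The same bound holds with an extra factor $1/N$. Summing over $j$, w.h.p.\ for all $t$ and $i$,
\[
\|\xi_t^\mu\|_*\le L^3W\beta,\qquad \|\xi_t^{v_i}\|_*\le L^3W\beta/N .
\]
Now \eqref{eq:gauge}, \eqref{eq:Phif} and $W\beta=B^{-25}h$ give
\[
|\ip{\xi_t}z|\le L^3B^{-25}\big(12h+8\Phi(z)\big)\le\sigma\big(H+f(z)\big).
\]

\noindent\emph{Condition (iii).} The same argument with the Euclidean norm gives $\|\xi_t\|\le2L^3\beta\sqrt d$ w.h.p. The gradient of $f$ is polynomially bounded. Neither bound depends on $n$, so (iii) holds for a large enough polynomial $n$.

\medskip
Lemma~\ref{lem:gd} now gives $f(\bar z)\le\bar f\le C\sigma H\le h/B$ w.h.p. On this event, \eqref{eq:Phif} gives $\frac1n\sum_t\Phi(z_t)\le H$. The conditional expected regret of step $t$ is at most $\kappa\min\{1,\Phi(z_t)+1/T\}$. The expected regret of the call is therefore at most $\bar n(H+2/T)\le3H\bar n$.
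\end{proof}

\section{Proof of Theorem~\ref{thm:refine}}

\begin{proof}
Since $B^J\ge2d$, there are at most $J$ passes and at most $B^{30}$ calls to \textsc{Solve}. Throughout, $\|A\|\le1$ and $W/B\le\theta\le W/16$. We show that w.h.p.
\begin{equation}\label{eq:inv}
\ell_k(A)\le\theta
\end{equation}
before and after every pass. Initially $\ell_{2d}(I)=0$. Fix a pass and assume \eqref{eq:inv} at its start.

\medskip\noindent\emph{Step 1: the first loop.} We show that its final subspace $V$ satisfies
\begin{equation}\label{eq:search}
\dim V\le B^9k\qquad\text{and}\qquad \ell_{k/(2B)}\big((I-P_V)A\big)\le CL^2\theta .
\end{equation}
The first bound holds because $N\le Bk$. This also gives $Nr^2\le B^5W^2$.

By \eqref{eq:inv}, there is a subspace $E$ with $\dim E<k$ and $\ell((I-P_E)A)\le\theta$. Consider one round, with $P=I-P_V$. Let $Q_1$ project onto the left singular vectors of $PP_E$ with singular value at least $1/B$. Put $Q_2=P-Q_1$. Then
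\[
\operatorname{rank}Q_1<k,\qquad PP_EP\succeq B^{-2}Q_1,\qquad \|Q_2P_E\|\le1/B .
\]
In particular $\ell(Q_2A)\le\theta+W/B\le2\theta$.

These projections are fixed before the $\zeta_i$ are drawn. So, w.h.p., $\Lambda$ has polynomial norm and
\[
\max_i\|A^\top Q_2\zeta_i\|_*\le L\theta,\qquad \big\|Q_1[\zeta_1,\dots,\zeta_N]\big\|\le L\sqrt N .
\]
For $z\in\Z$, let $\Pi_z$ project onto the span of the vectors $PAv_i$. Then
\[
\frac1N\sum_i\ip{Q_1\zeta_i}{PAv_i}\le\frac1N\cdot L\sqrt N\cdot\|Q_1\Pi_z\|_F\cdot\sqrt N\,r=Lr\|Q_1\Pi_z\|_F .
\]
Bounding the $Q_2$ part of $\Lambda$ by \eqref{eq:gauge}, we obtain
\begin{equation}\label{eq:Lambda}
\Lambda(z)\le\frac{\Phi(z)}2+h+\frac{hr}\theta\|Q_1\Pi_z\|_F .
\end{equation}
Since $\|Q_1\Pi_z\|_F\le\sqrt k$ and $r\sqrt k/\theta\le B^3$, Theorem~\ref{thm:solve} applies.

The round replaces $P$ by $P-\Pi_{\bar z}$. It lowers the potential $\tr(PP_E)$ by
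\[
\tr(\Pi_{\bar z}PP_EP)\ge B^{-2}\|Q_1\Pi_{\bar z}\|_F^2 .
\]
If $\|Q_1\Pi_{\bar z}\|_F\ge\theta/r$, this decrease is at least $k/B^8$. The potential starts below $k$ and stays nonnegative. Hence some round has $\|Q_1\Pi_{\bar z}\|_F<\theta/r$. In that round, \eqref{eq:Lambda} and Theorem~\ref{thm:solve} give
\begin{equation}\label{eq:nogain}
\min_\Z(\Phi-\Lambda)\ge-3h .
\end{equation}

Before each round, let $\vartheta=\sup_{a\in\K}w\big(PA(\K\cap(a+r\Ball))\big)$, and fix a point $a\in\K$ attaining at least $\vartheta/2$. Take as comparator $\mu=a$, with $v_i$ maximizing $\ip{\zeta_i}{PAv}$ over $v\in(\K-a)\cap r\Ball$. At this point $\Phi\le h$ by \eqref{eq:phi}. Since $N\ge L$, (G1) and Chernoff's bound give
\[
\frac1N\sum_i\ip{\zeta_i}{PAv_i}\ge c\vartheta
\]
w.h.p., simultaneously for all rounds. In the round satisfying \eqref{eq:nogain}, the comparator has $\Lambda\le4h$, so $\vartheta\le CL\theta$. Lemma~\ref{lem:local} then gives
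\[
\ell_{k/(2B)}(PA)\le CL^2\theta+CW/B^{3/2}\le CL^2\theta .
\]
Enlarging $V$ in later rounds preserves this bound, by Lemma~\ref{lem:calc}. This proves \eqref{eq:search}.

\medskip\noindent\emph{Step 2: the second loop.} In each round put $Q=P_VDA$. It is a contraction of rank at most $B^9k$. Hence $\Lambda\le4B^{14}h$ on $\Z$, and Theorem~\ref{thm:solve} applies. Comparing with $z=0$ shows that every stored pair satisfies
\begin{equation}\label{eq:cheap}
\E\Delta\big(\tfrac78(\mu+SZ)\big)\le2\Phi(\bar z)\le B^{15}h .
\end{equation}

Take $a_*$ and $P_*$ from Lemma~\ref{lem:soft}, and suppose that $\|QP_*\|_1\ge k/B^5$. Choose an orthogonal matrix $U$ with $\tr(QP_*U)=\|QP_*\|_1$. The comparator $(a_*,0,MP_*U)$ has $\Phi\le2h$ and $\Lambda\ge4h$. So the output has $\Lambda\ge h$, that is,
\[
\tr(QS)/M\ge k/(4B^5).
\]
Put $X=AS/M$, a contraction. By Woodbury's formula, the round lowers $D$ by
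\[
DX(I+X^\top DX)^{-1}X^\top D\succeq\tfrac12DXX^\top D .
\]
It therefore lowers $\tr(P_VD)$ by at least
\[
\frac{\|QS/M\|_F^2}2\ge\frac{(\tr(QS)/M)^2}{2B^9k}\ge\frac k{32B^{19}} .
\]
This potential starts at most at $B^9k$, and $32B^{28}<B^{29}$. Hence some round has $\|QP_*\|_F^2\le\|QP_*\|_1<k/B^5$. In that round, Lemmas~\ref{lem:calc} and \ref{lem:soft} give
\[
\ell_{k/(2B)}(Q)\le\ell_{k/(2B)}(QP_*)+\ell(I-P_*)\le3W/B^2 .
\]

Write $P=I-P_V$. Since $D^2\preceq D$, every $x$ satisfies
\begin{align*}
\ip x{Dx}&=\ip x{P_VDx}+\ip{Px}{Dx}\\
&\le\tfrac12\big(B^{-2}\|x\|^2+B^2\|P_VDx\|^2+\|Px\|^2+\ip x{Dx}\big).
\end{align*}
Thus $A^\top DA\preceq B^{-2}A^\top A+B^2Q^\top Q+(PA)^\top PA$. By Lemma~\ref{lem:calc} and \eqref{eq:search},
\[
\ell_{k/B}(D^{1/2}A)\le W/B+3W/B+CL^2\theta\le L^3\theta .
\]
Later rounds only decrease $D$, which preserves the bound. So \eqref{eq:inv} holds after the pass.

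\medskip\noindent\emph{Step 3: the new frame.} At termination $k\le1$, so $\ell(A)\le W/16$. The updates of $D$ and $A$ give
\[
(A^\top A)^{-1}=I+M^{-2}\sum_iS_iS_i^\top .
\]
The output covariance is therefore $\Sigma'=(A^\top A)^{-1}/256$. Consequently
\[
w\big(\Sigma'^{-1/2}\{\Delta\le h/2\}\big)\le16\,\ell(A)\le W .
\]

The last call and \eqref{eq:phi} give $\Delta(7\bar\mu/8)\le h/8+h/B\le h/4$. The output vector is a convex combination of the following points:
\begin{itemize}
\item $7\bar\mu/8$, with weight $7/8$;
\item $Z$, with weight $1/16$;
\item at most $B^{30}$ points $\frac78(\mu_i+S_iZ_i)$, each with weight $1/(14M)$;
\item the origin, with the remaining weight, which is at most $1/16$.
\end{itemize}
By convexity and \eqref{eq:cheap}, the expected value of $\Delta$ at the output is at most
\[
\frac{7h}{32}+\frac h8+\frac{B^{45}h}{14M}\le\frac h2 .
\]
So the output is good at level $h/2$.

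Finally, add the regret bounds of Theorem~\ref{thm:solve} over the calls whose hypotheses hold. With probability at most $1/T$ some hypothesis fails, and this adds at most one to the expectation.
\end{proof}

\section{Proof of Theorem~\ref{thm:upper}}

\begin{proof}
We have $h_*\ge1/T$, and there are at most $L$ levels. By Theorem~\ref{thm:refine}, all frames are good w.h.p., and the failure event adds at most one to the expected regret. Since $q\ge2$, the calls started from good frames cost at most
\[
\sum_{h>h_*}\big(B^{47}h(h_*/h)^qT+1\big)\le2B^{47}h_*T+L .
\]
By Jensen's inequality, the mean $m$ of a good final frame has $\Delta(m)\le h_*$. The remaining rounds cost at most $Th_*+1$. Hence
\[
\E\mathcal R(T)\le B^{121}d^\alpha T^{1/p},
\]
and \eqref{eq:B} gives the first bound. The second follows from $C\sqrt{xy}\le\gamma x+C^2y/(4\gamma)$.
\end{proof}

\section{Proof of Theorem~\ref{thm:lower}}

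\begin{proof}
Put $\delta=\frac12(4T)^{-1/q}$ and $a=\sqrt{2\log(8T)/d}$. Let $\chi_t\sim\operatorname{Ber}(1/(4T))$ be independent. If a reference function $b_0$ satisfies $|b(x)-b_0(x)|\le\delta$, then playing $x$ may return
\begin{equation}\label{eq:mask}
r_t=b_0(x)+4T\chi_t\big(b(x)-b_0(x)\big).
\end{equation}
This reward has mean $b(x)$, and its noise has $p$-th moment norm at most $\delta((4T)^{1/q}+1)\le1$. With probability at least $3/4$, all the $\chi_t$ vanish.

$1^\circ$ \emph{Case $a\le1/4$.} For a unit vector $v$, define
\[
g_v(x)=\max\Big\{\min_{s\ge0}\big(\|x-sv\|+as\big),\ 2a-a\ip vx\Big\},\qquad g_0(x)=\max\{\|x\|,2a\}.
\]
These functions are convex and $1$-Lipschitz, with values in $[0,1]$ on $\Ball$. Also $g_v(v)=a$.

Call $x\in\Ball$ \emph{typical} if $|\ip vx|\le a\|x\|$. For typical $x$ we have $\|x-sv\|\ge\|x\|-as$, so the first term of the maximum equals $\|x\|$. If $\|x\|\ge3a$, then $g_v(x)=g_0(x)$. Otherwise $a|\ip vx|\le3a^3$. Every typical $x$ therefore satisfies
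\[
|g_v(x)-g_0(x)|\le3a^3\qquad\text{and}\qquad g_v(x)-g_v(v)\ge a-3a^3\ge a/2 .
\]

Put $\lambda=\delta/(3a^3)$. Then $\lambda\le1$, because $T\ge d^{3q/2}$ and $a\ge d^{-1/2}$. Let $b=1-\lambda g_v$ and $b_0=1-\lambda g_0$. Use \eqref{eq:mask} at typical actions, and no noise at the others.

Draw $v$ uniformly from the sphere. Consider the run in which the learner, using the same internal randomness, receives exact values of $b_0$. Its actions are independent of $v$. Each fails to be typical with probability at most $2e^{-da^2/2}=1/(4T)$. So with probability at least $1/2$, all of them are typical and all $\chi_t$ vanish. On this event the true run coincides with the reference run. Averaging over $v$,
\[
\E\mathcal R(T)\ge\frac{T\lambda a}4=\frac{T\delta}{12a^2}\ge\frac{c\,dT^{1/p}}{\log(8T)} .
\]

$2^\circ$ \emph{Case $a>1/4$.} Now $d<32\log(8T)$. Take $b(x)=\frac12\pm\delta x_1$ with a uniform sign, put $b_0=\frac12$, and use \eqref{eq:mask} everywhere. When all $\chi_t$ vanish, the actions are independent of the sign. Hence
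\[
\E\mathcal R(T)\ge\tfrac34T\delta\ge\frac{c\,dT^{1/p}}{\log(8T)} .
\]

In both cases, some fixed instance attains at least the average.
\end{proof}

\end{document}
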